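# Clock Jitter Absorbs Discretization Error: Unbounded-Time Discretization and Verification of Generic Time-Triggered Hybrid Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discretizations of hybrid systems usually rely on incremental stability or a time bound to limit the growth of errors, and on robust safety to keep errors from changing a branch. We show that for generic time-triggered systems a small tolerance in time does both jobs. The systems have finitely many modes and no resets, and the controller reads the signs of finitely many guards once per period. Under a condition that we call regularity, every approximate run in a compact set, with a sufficiently small error δ per period, has exactly the control flow of a true run whose sampling instants are displaced by O(δ). The two runs stay O(δ)-close forever. Regularity holds on an open set of full measure of affine systems, with no stability assumption. It also holds on an open dense set of the smooth systems whose modes are separately globally asymptotically stable with Hurwitz linearizations. For regular systems that stay bounded under small jitter, fixed-point Euler code is therefore approximately bisimilar, over unbounded time, to the model on a slightly perturbed clock. For computable regular systems on a bounded operating region, we give an algorithm for ω-regular verification and controller synthesis. It works for every sufficiently small jitter bound except at most one, and it computes that critical value to any precision.

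**Keywords:** hybrid systems, HCSP, approximate bisimulation, discretization, jitter, shadowing

## 1 Introduction

Embedded control software is often developed from a hybrid model, in which differential equations describe the plant and a program describes the controller. The model is verified first and then turned into discrete code. This is sound only if the code inherits what was proved about the model, although the code has finite precision and is meant to run indefinitely.

Yan, Jiao, Li, Wang and Zhan [23] studied this question for Hybrid CSP (HCSP). They compare a process with its Euler discretization by an approximate bisimulation with a time precision $h$ and a value precision $\varepsilon$. Their theorem needs globally asymptotically stable (GAS) equations and a bound on the number of iterations of each loop. It also needs *robust safety*, which requires conditionals to be evaluated well away from their thresholds. The later translations to SystemC and C [24, 22] work on a bounded time interval and retain robust safety.

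There are two obstacles to removing these assumptions. Errors can grow exponentially under switching, even if each mode is GAS. Moreover, an infinite run can pass arbitrarily close to a threshold, where an arbitrarily small error changes the control flow. Already for a scalar relay, no deterministic finite-state program follows the exactly timed model forever (Sec. 6).

We use the time precision to overcome both obstacles. Moving a switching instant slightly pushes the state in one direction. Generically, the pushes available at successive switches can cancel all numerical errors and also reproduce every borderline guard evaluation, without letting the clock drift. The computed run then has the control flow of an exact run of the original equations on a slightly irregular clock.

Approximate bisimulation goes back to Girard and Pappas [8]. For incrementally stable switched systems it gives finite models [9] and bounds on the state errors caused by switching delays [13]. We go in the opposite direction to [13], converting state errors into timing errors, and we do not need incremental stability. Without stability, Fränzle [7], Ratschan [19] and Liu [14] obtain completeness for systems that are robust to disturbances in all state directions. In particular, Liu places a finite abstraction between two disturbance levels. Our Theorem 4 has the same form, but only the clock is perturbed. Controllability hypotheses have been used to realize approximate trajectories [6, 15]. Here the only input is the clock, guard outcomes must be matched exactly, and the required condition is proved to be generic. Timing imprecision does not restore decidability in general [12], although it leads to regular behaviour for lazy rectangular automata [2]. For a single diffeomorphism of a closed manifold, Lipschitz shadowing is equivalent to structural stability [18], and shadowing is not generic [4].

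The main contributions are as follows.

- We define *regular* plants and prove that their approximate runs in a compact set are shadowed by changing only the clock. The estimate is linear and uniform in time, and all guard outcomes are preserved (Theorem 1).
- We prove that almost every affine plant is regular. We also prove that regular plants are dense among smooth plants whose modes are GAS with Hurwitz linearizations. On a given compact set, regularity is an open condition (Lemma 1 and Theorem 2).
- For regular plants that stay bounded under small jitter, we prove unbounded-time correctness of fixed-point Euler code without robust safety (Theorem 3).
- For computable regular plants on a bounded region, we solve ω-regular verification and synthesis at all sufficiently small jitter bounds but one (Theorems 4 and 5).

These results concern time-triggered loops without resets, which is the structure of the water tank in [23]. They do not cover the whole HCSP language.

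Several ideas in the proofs are borrowed. Steering chaotic motion with one scalar parameter is due to Ott, Grebogi and Yorke [17]. Regularity is modelled on Mañé's criterion for structural stability [16]. We use a standard weighting argument for band matrices (cf. [3]) and the iteration of Graves [11]. The nonlinear dimension count is dual to those of Aeyels [1] and Takens [21], and is related to Sontag's nonsingular controls [20].

Sec. 2 fixes notation and Sec. 3 defines the processes. Sec. 4 presents the shadowing and genericity theorems, and Sec. 5 applies them to discretization and verification. Sec. 6 gives a case study and Sec. 7 concludes. The proofs are in the Appendix.

## 2 Preliminary

Norms are Euclidean and covectors are row vectors. For a sequence of vectors $\xi=(\xi_i)$, put $\|\xi\|_\infty=\sup_i\|\xi_i\|$ and $\|\xi\|_1=\sum_i\|\xi_i\|$. The function $\operatorname{sgn}$ acts on each coordinate and takes the values $-,0,+$.

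All vector fields $f:\mathbb R^n\to\mathbb R^n$ are $C^1$ and forward complete. The solution starting at $x$ is written $X(t,x)$. The map $X(t,\cdot)$ is injective, its derivative is invertible, and $D_xX(t,x)f(x)=f(X(t,x))$.

**Definition 1.** A field $f$ is *strongly GAS* if it has an equilibrium $\bar x$ such that $Df(\bar x)$ is Hurwitz and $\|X(t,x)-\bar x\|\le\beta(\|x-\bar x\|,t)$ for a function $\beta$ of class $\mathcal{KL}$. An affine field $Mx+b$ is *hyperbolic* if $M$ has no eigenvalue on the imaginary axis.

For a hyperbolic affine field, let $W^s$ and $W^u$ be the stable and unstable affine subspaces through its equilibrium. For a strongly GAS field, put $W^s=\mathbb R^n$ and $W^u=\{\bar x\}$. In both cases the time-one map has the following standard property.

**(H)** Every bounded forward orbit lies in $W^s$, and vectors parallel to $W^s$ tend to zero when transported along it by the derivative. The same holds for bounded backward orbits and $W^u$.

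Computability is meant in the sense of computable analysis. If $f$ and $Df$ are computable, then so are $X$ and its derivative. Their bounds and moduli of continuity on rational boxes are then computable too.

## 3 Time-triggered processes and approximate bisimulation

**Definition 2 (Plant).** A *plant* $P$ consists of finitely many fields $f_a$ $(a\in A)$ on $\mathbb R^n$, called *modes*, finitely many $C^1$ functions $g_j:\mathbb R^n\to\mathbb R$ $(j\in J)$, called *guards*, and an initial state $x^0$. It is *affine* if its modes and guards are affine. It is *computable* if these data and their first derivatives are computable.

Write $X_a$ for the flow of $f_a$, and put $\Phi_a=X_a(1,\cdot)$ and $g=(g_j)_{j\in J}$. The nominal sampling period is 1. A *clock* is a sequence $\theta$ with $\theta_0=0$ and $|\theta_i|\le1/4$. Its sampling instants are $i+\theta_i$, and its *jitter* is $\|\theta\|_\infty$. Thus jitter bounds the total displacement of each instant and allows no drift.

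At the $i$th instant, the controller interrupts the evolution and receives the *reading* $o_i=\operatorname{sgn}g(x)$. It returns a mode $a_i$, which is followed until the next instant. This loop is repeated forever.

**Definition 3 (Run).** A *δ-run* is a finite or infinite sequence $(y_i,\theta_i,r_i,a_i)_{i\ge0}$, where $\theta$ is a clock, such that
$$\|y_0-x^0\|\le\delta,\qquad \|y_{i+1}-X_{a_i}(1+\theta_{i+1}-\theta_i,\,y_i)\|\le\delta,\qquad \|r_i-g(y_i)\|\le\delta .$$
Its *trace* is $(o_0,a_0)(o_1,a_1)\cdots$, where $o_i=\operatorname{sgn}r_i$. It lies *in* $K$ if all $y_i\in K$. A *run* is a 0-run.

The errors in a δ-run may come from numerical integration, rounding, disturbances, an inaccurate model or inaccurate sensors.

A *controller* is any function $\kappa$ from nonempty finite sequences of readings to modes. Together with a clock $\theta$, it determines one infinite run with $a_i=\kappa(o_0\cdots o_i)$. We denote its sampled states by $x_i$ and its continuous trajectory by $x(t)$. The transition system $T(P,\kappa,\theta)$ observes this run at the sampling instants. In state $x_i$ it performs the action $(o_i,a_i)$, followed by the delay $1+\theta_{i+1}-\theta_i$, which leads to $x_{i+1}$.

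Following [23, 22], two such systems are *$(h,\varepsilon)$-approximately bisimilar*, written $\cong_{h,\varepsilon}$, if their initial states belong to a relation with two properties. First, related states have observations within $\varepsilon$. Second, each transition of either system can be matched by the other, with related successors. Matching actions must be equal, and matching delays may differ by at most $h$.

## 4 Regularity and shadowing by the clock

### 4.1 Regular plants

Consider a sequence $(y_i,\theta_i,a_i)$ indexed by an interval $I\subseteq\mathbb Z$. For $i,i+1\in I$, put
$$\tau_i=1+\theta_{i+1}-\theta_i,\qquad B_i=D_xX_{a_i}(\tau_i,y_i),\qquad v_i=f_{a_i}(X_{a_i}(\tau_i,y_i)).$$
For a sequence $\xi_i=(\lambda_i,\mu_i)$, with $\lambda_i$ a covector and $\mu_i\in\mathbb R^J$, define
$$R_i(\xi)=\Big(\lambda_i-\lambda_{i+1}B_i-\sum_j\mu_{ij}Dg_j(y_i),\ \ \lambda_{i+1}v_i-\lambda_iv_{i-1}\Big).\tag{1}$$
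At the last index of $I$, the terms containing $\lambda_{i+1}$ are omitted. At the first index, the second entry is omitted.

An *orbit* is a sequence $(x_i,a_i)_{i\in I}$ with $x_{i+1}=\Phi_{a_i}(x_i)$ that starts at $x^0$ if $I$ has a least element. The interval may be infinite in either direction. A *tie* is a pair $(i,j)$ with $g_j(x_i)=0$. A *switch* is an interior index $i$ with $a_{i-1}\ne a_i$.

A *multiplier* of an orbit is a bounded sequence $\xi$ such that $R_i(\xi)=0$ for all $i$, and $\mu_{ij}=0$ unless $(i,j)$ is a tie. Here (1) is evaluated with $y_i=x_i$ and $\theta=0$.

**Definition 4 (Regularity).** A plant is *regular on* a compact set $K$ if no orbit in $K$ has a nonzero multiplier.

At an interior index without ties, the multiplier equations become
$$\lambda_i=\lambda_{i+1}B_i,\qquad \lambda_i\,(f_{a_{i-1}}-f_{a_i})(x_i)=0.\tag{2}$$
Delaying a switch pushes the state in the direction $f_{a_{i-1}}-f_{a_i}$. A multiplier therefore describes an error component on which the clock has no first-order effect. Regularity does not forbid ties, and it does not depend on a controller.

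**Lemma 1.** *If $P$ is regular on $K$, then so is every plant whose initial state is sufficiently close to that of $P$, and whose modes and guards are sufficiently $C^1$-close to those of $P$ on a large enough compact set. Given a computable plant $P$ and a rational closed ball $K$, there is a procedure that halts exactly when $P$ is regular on $K$.*

### 4.2 Shadowing

**Theorem 1 (Shadowing by the clock).** *Let $P$ be regular on $K$. There are $h_0,\delta_0,C>0$ with the following property. For every finite or infinite δ-run $(y_i,\theta_i,r_i,a_i)$ in $K$ with $\delta\le\delta_0$ and $\|\theta\|_\infty\le h_0$, there is a run with the same trace whose states $x_i$ and clock $\theta'$ satisfy*
$$\|x_i-y_i\|\le C\delta,\qquad |\theta'_i-\theta_i|\le C\delta\qquad\text{for all } i.$$
*If $P$ is computable and $K$ is a rational closed ball, rational values of the three constants can be computed from $P$ and $K$.*

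The shadowing run starts exactly at $x^0$, solves the original equations and evaluates the original guards. Its clock may depend on the whole δ-run, as is usual in backward error analysis. The theorem implies that any trace property that tolerates some positive jitter also tolerates all sufficiently small errors of the kinds listed after Definition 3, as long as the state stays in $K$.

### 4.3 Genericity

A *path* is a finite sequence $x_0,\dots,x_\ell$ with $x_{i+1}=\Phi_{a_i}(x_i)$ and arbitrary $x_0$. Suppose every mode is strongly GAS or hyperbolic affine. A *source* is one of the sets $\{x^0\}$, $\mathbb R^n$, $W^u_a$. A *target* is one of the sets $\mathbb R^n$, $W^s_a$. Consider the following conditions.

**(S)** For some $m$, on every path with $m$ switches, equations (2) force $\lambda=0$. The first equation is imposed for $0\le i<\ell$ and the second at the switches.

**(T)** Let a path start in a source $W^-$ and end in a target $W^+$. Take $\operatorname{codim}W^+$ independent affine equations of $W^+$, evaluated at $x_\ell$, together with $g_j(x_i)$ for all ties $(i,j)$. As functions of $x_0\in W^-$, with the modes fixed, they have linearly independent differentials at the given point.

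When $W^-$ is a point, (T) says that this list of functions is empty.

**Lemma 2.** *If every mode is strongly GAS or hyperbolic affine, and (S) and (T) hold, then the plant is regular on every compact set.*

**Theorem 2 (Genericity).** *Fix $n$, $A$ and $J$.*

*(a) Lebesgue-almost every affine plant is regular on every compact set.*

*(b) Let $P$ be a $C^\infty$ plant with strongly GAS modes. In any $C^r$ norm on any compact set, $P$ can be approximated by $C^\infty$ plants that have strongly GAS modes, have the same initial state, and are regular on every compact set.*

By Lemma 1, the plants regular on a given $K$ form an open set of full measure in case (a), and an open dense subset of the class in case (b). In (a) the modes may be unstable. In (b) there is no common Lyapunov function or dwell-time assumption.

## 5 Discretization and verification

### 5.1 Discretization

For an integer $k\ge1$, let $[\,\cdot\,]$ be a deterministic rounding to $k^{-2}\mathbb Z^n$ with error at most $nk^{-2}$. Let $\hat g$ be a deterministic evaluation of $g$ with error at most $1/k$. The discretized process $D_k$ is
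$$y:=[x^0];\ \Big(o:=\operatorname{sgn}\hat g(y);\ a:=\kappa(\text{readings so far});\ \big(y:=[\,y+f_a(y)/k\,];\ \mathrm{wait}\ 1/k\big)^k\Big)^\omega .$$
Let $y(t)$ be its value at time $t$. As a transition system, it is observed at the start of each period.

**Theorem 3 (Unbounded-time discretization).** *Let $P$ be regular on $K$. There is a constant $c$ with the following property. Let $0<h,\varepsilon\le1/4$. Let $\kappa$ be a controller such that, for every clock with jitter at most $h$, the ε-balls around all sampled states lie in $K$. Then for every $k\ge c/\min(h,\varepsilon)$ there is a clock $\theta$ with jitter at most $h/2$ such that:*

1. *$D_k$ and $T(P,\kappa,\theta)$ have the same trace;*
2. *$\|x(t)-y(t)\|\le\varepsilon$ for all $t\ge0$;*
3. *$T(P,\kappa,\theta)\cong_{h,\varepsilon}D_k$.*

*If $\kappa$ is finite-state, then $D_k$ has finitely many reachable states.*

The step size is proportional to the precision, and each coordinate of $y$ needs $O(\log k)$ bits. Neither depends on a time horizon.

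### 5.2 Verification and synthesis

Suppose that some of the guards, indexed by $J_0\subseteq J$, describe a bounded *operating region*
$$\Omega=\{x: g_j(x)\le0\text{ for all }j\in J_0\}$$
containing $x^0$. A reading is an *alarm* if one of its coordinates in $J_0$ is $+$. In the *stopped trace* of a run, all readings after the first alarm are replaced by $\bot$. Let $\mathcal L(h)$ be the set of stopped traces of all infinite runs with jitter at most $h$.

In this subsection, $K$ is a rational closed ball containing $X_a([0,2]\times\Omega)$ for every $a$, and $h_0$ is the constant computed in Theorem 1.

**Theorem 4 (Finite abstraction).** *Let $P$ be computable and regular on $K$. For rationals $0\le h<h'\le h_0$, one can construct a finite automaton $\mathcal A$ with $O((h'-h)^{-n-1})$ states such that*
$$\mathcal L(h)\subseteq\mathcal L(\mathcal A)\subseteq\mathcal L(h').$$
*The implied constant depends only on $P$ and $K$.*

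Let $\Psi$ be an ω-regular specification. *Verification at $h$* asks whether $\mathcal L(h)\subseteq\Psi$. A given finite-state controller can be included in $\Psi$ as an assumption. *Synthesis at $h$* asks whether there is a controller such that every word of $\mathcal L(h)$ consistent with it belongs to $\Psi$.

**Theorem 5 (Decidability).** *Let $P$ be computable and regular on $K$. For each $\Psi$ and each of the two problems, there is $h^*\in[0,h_0]$ such that the answer is yes for $0\le h<h^*$ and no for $h^*<h\le h_0$. One algorithm, given $P$, $J_0$, $K$ and $\Psi$, approximates $h^*$ to any precision and decides the problem at every rational $h\in[0,h_0]\setminus\{h^*\}$. For synthesis with $h<h^*$, it also returns a finite-state controller.*

## 6 Case study

Consider the scalar relay with modes $a\in\{-1,1\}$ and
$$f_a(x)=\ln(3/2)\,(x-a),\qquad g(x)=x,\qquad x^0=1/4.$$
Here $\Phi_a(x)=(3x-a)/2$. The controller chooses $a=1$ if $x\ge0$ and $a=-1$ otherwise. Since $(3/2)^{5/4}<5/3$, every closed-loop run with jitter at most $1/8$ stays in $[-2/3,2/3]$.

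The plant is regular. Condition (S) holds with $m=1$, because $f_1-f_{-1}$ never vanishes. For (T), note that each $\Phi_a$ doubles the denominator of a non-integer dyadic rational. Hence a path from $1/4$ never meets $0$ or the equilibria $\pm1$. A path through $0$ continues to $\pm1/2$ and never meets those three points afterwards. So the list in (T) is empty for the source $\{x^0\}$. For the source $\mathbb R$ it contains at most one function, whose derivative is nonzero. Theorem 3 therefore applies with $K=[-1,1]$ and any $h\le1/8$.

The perturbation of the clock cannot be omitted. Let $x_i$ be the closed-loop run with zero jitter. Its states are distinct, since their denominators differ. Suppose that $|x_i-y_i|\le\varepsilon<1/5$ for all $i$, where $y_i$ has eventual period $p$. Then $d_i=|x_{i+p}-x_i|$ lies in $(0,2\varepsilon]$ for large $i$. If $a_{i+p}\ne a_i$, then $d_{i+1}\ge1-3\varepsilon>2\varepsilon$. Hence the modes eventually agree, which gives $d_{i+1}=3d_i/2$, a contradiction. Thus no deterministic finite-state program that outputs one value per period follows this run within $\varepsilon$. Changing the fields outside $[-3/4,3/4]$ makes both modes strongly GAS without affecting this argument.

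Some assumption on nonlinear modes is also needed in Theorem 2(b). Suppose that $x^0$ is attracted to a hyperbolic stable limit cycle of $f_a$, with minimal period $p$. Then $y_i=X_a((1+\eta)i,x^0)$ is a bounded $O(\eta)$-run. A run with the same modes has $x_i=X_a(i+\theta_i,x^0)$. If its jitter is $O(\eta)$, then near $i=p/(2\eta)$ the two states are asymptotically half a cycle apart as $\eta\to0$. The conclusion of Theorem 1 thus fails on a nonempty open set of smooth plants.

## 7 Conclusion

For generic time-triggered plants in the two classes of Theorem 2, small errors in values can be charged entirely to the clock. This gives finite-precision discretizations that remain correct for unbounded time without robust safety. It also gives decision procedures whose only robustness parameter is the jitter of the platform.

The constants $C$ and $h_0$ are computable, but we have no a priori bounds on them. We do not decide the problems of Sec. 5.2 at $h^*$ or above $h_0$. It remains to extend the results to resets, to controllers that receive real values, and to evolutions that end at a domain boundary.

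## Appendix

***Proof of Lemma 1.*** Let $N\ge8$ be an integer. An *$N$-obstruction* is a sequence $(y_i,\theta_i,a_i,\xi_i)_{i\in I}$, on an interval with $0\in I\subseteq[-N,N]$, that satisfies the following conditions.

1. $y_i\in K$, $|\theta_i|\le1/N$ and $\|y_{i+1}-X_{a_i}(\tau_i,y_i)\|\le1/N$.
2. If $\min I>-N$, then $\|y_{\min I}-x^0\|\le1/N$.
3. $\|\xi\|_\infty\le1$ and $\|\xi_0\|\ge1/2$.
4. For all $i,j$, either $\mu_{ij}=0$ or $|g_j(y_i)|\le1/N$.
5. $\|R_i(\xi)\|\le1/N$ for all $i\in I$ with $|i|<N$.

We claim that $P$ is regular on $K$ if and only if, for some $N$, there is no $N$-obstruction.

Given a nonzero multiplier, normalize it and shift its indices so that condition 3 holds. Its restriction to $[-N,N]$ is an $N$-obstruction for every $N$.

Conversely, suppose there are obstructions for all $N$. Choose a subsequence along which the endpoints of $I$ converge in $\mathbb Z\cup\{\pm\infty\}$ and every entry converges. If the limiting interval has a least element, then eventually $\min I>-N$, so the limit starts at $x^0$. The limit is therefore an orbit in $K$ with a multiplier satisfying $\|\xi_0\|\ge1/2$. This proves the claim.

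Now fix an $N$ without obstructions. Time-one maps and their derivatives on $K$ depend continuously on the fields, in the $C^1$ norm on a compact neighbourhood of $\bigcup_aX_a([0,1]\times K)$. Hence a nonzero multiplier of a sufficiently close plant would, after normalization, shift and restriction, give an $N$-obstruction for $P$. This proves openness.

For computable data, the $N$-obstructions are the zeros of a computable nonnegative continuous function on a finite union of boxes. Positivity of its minimum is semidecidable. Run these tests for all $N$ in parallel. ∎

***Proof of Theorem 1.*** Fix an $N$ without obstructions and put $h_0=1/N$. First consider a finite δ-run indexed by $0,\dots,T$, with $\delta\le1/N$. Let $J_i=\{j:|g_j(y_i)|\le1/N\}$.

The unknown $z$ has blocks $z_0=x_0$ and $z_i=(x_i,\theta_i')$ for $i\ge1$, with $\theta'_0=0$. Define
$$F_i(z)=\Big(x_i-X_{a_{i-1}}(1+\theta'_i-\theta'_{i-1},x_{i-1}),\ \ \big(r_{ij}-g_j(x_i)\big)_{j\in J_i}\Big),$$
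where for $i=0$ the first entry is $x_0-x^0$. The given δ-run defines a point $z^0$ with $\|F(z^0)\|_\infty\le2\delta$. Let $L=DF(z^0)$. Its transpose is the operator $R$ of (1), acting on sequences with $\mu_{ij}=0$ for $j\notin J_i$.

*Step 1: a lower bound for the transpose.* For all such sequences,
$$\|R(\xi)\|_\infty\ge\|\xi\|_\infty/N.\tag{3}$$
Otherwise, normalize $\xi$, shift an index of maximal norm to $0$, and restrict to $[-N,N]$. The result is an $N$-obstruction.

*Step 2: a uniform right inverse.* Choose $\Lambda\ge1$, depending only on $P$ and $K$, that bounds all $\|B_i\|+\|v_i\|$. The block $R_i(\xi)$ is the sum of a term linear in $\xi_i$ and a term $Q_i\xi_{i+1}$ with $\|Q_i\|\le\Lambda$.

Put $q=(1+1/(2N\Lambda))^{-1}$. Fix an index $s$, and let $w_i=q^{|i-s|}$ and $(w\xi)_i=w_i\xi_i$. Then
$$R_i(w\xi)=w_iR_i(\xi)+(1-w_i/w_{i+1})\,Q_i(w\xi)_{i+1}.$$
The last term has norm at most $\|w\xi\|_\infty/(2N)$. Applying (3) to $w\xi$ gives
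$$\|\xi_s\|\le\|w\xi\|_\infty\le2N\sum_iq^{|i-s|}\|R_i(\xi)\|.$$
Summing over $s$, and using $(1+q)/(1-q)=4N\Lambda+1$, we get
$$\|\xi\|_1\le\Gamma\|R(\xi)\|_1,\qquad \Gamma=2N(4N\Lambda+1).$$

It follows that every $b$ equals $Lu$ for some $u$ with $\|u\|_\infty\le\Gamma\|b\|_\infty$. If not, some $\xi$ separates $b$ from the image of that ball, and
$$\langle\xi,b\rangle>\Gamma\|b\|_\infty\|R(\xi)\|_1\ge\|b\|_\infty\|\xi\|_1,$$
which is impossible.

*Step 3: the nonlinear equations.* Each block of $F$ depends on at most two adjacent blocks of $z$, through finitely many fixed $C^1$ maps. By uniform continuity there is $0<\rho\le1/8$, independent of $T$ and of the δ-run, with two properties:

- $\|DF(z)-L\|\le1/(2\Gamma)$ whenever $\|z-z^0\|_\infty\le\rho$, in the operator norm induced by $\|\cdot\|_\infty$;
- $|g_j(x)-g_j(y)|\le1/N$ whenever $y\in K$ and $\|x-y\|\le\rho$.

Put $C=4\Gamma$ and $\delta_0=\min(1/N,\rho/C)$, and let $\delta\le\delta_0$. Define $z^{l+1}=z^l+u^l$, where $Lu^l=-F(z^l)$ and $\|u^l\|_\infty\le\Gamma\|F(z^l)\|_\infty$. By induction and the mean value inequality, $\|F(z^l)\|_\infty\le2^{1-l}\delta$, and all iterates stay within $C\delta\le\rho$ of $z^0$. They converge to a zero of $F$. This zero is a run with the required estimates, and its jitter is at most $1/N+\rho\le1/4$.

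If $j\in J_i$, then $g_j(x_i)=r_{ij}$. If $j\notin J_i$, both numbers are within $1/N$ of $g_j(y_i)$, whose absolute value exceeds $1/N$. In either case their signs agree, so the traces are equal.

For an infinite δ-run, apply this to each prefix and take a coordinatewise convergent subsequence. The equations $F_i=0$ and the estimates pass to the limit, so the sign argument applies again.

Finally, for computable data, Lemma 1 finds $N$, and suitable rational $\Lambda$ and $\rho$ can be computed. ∎

***Proof of Lemma 2.*** Let $(\lambda,\mu)$ be a multiplier of a bounded orbit. By (T) with source and target $\mathbb R^n$, the orbit has at most $n$ ties. Choose $s\le e$ in $I$ such that all ties occur in $[s,e]$. Take $s=\min I$ and $e=\max I$ when these exist. If the mode is eventually constant toward an infinite end, enlarge $[s,e]$ until it is constant beyond the corresponding endpoint.

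Outside $[s,e]$, the covectors are transported by the invertible matrices $B_i$. We claim that $x_s$ lies in a source $W^-$ whose directions are annihilated by $\lambda_s$.

- If $s=\min I$, take $W^-=\{x^0\}$.
- If there are infinitely many switches to the left, then (S) gives $\lambda_s=0$. Take $W^-=\mathbb R^n$.
- If the mode is $a$ at all indices below $s$, take $W^-=W^u_a$, which contains $x_s$ by (H). For $u$ parallel to it, $\lambda_su=\lambda_i(B_{s-1}\cdots B_i)^{-1}u$. This tends to zero as $i\to-\infty$, because $\lambda$ is bounded.

Put $\lambda^+=\lambda_{e+1}B_e$, or $\lambda^+=0$ if $e=\max I$. In the same way, $x_e$ lies in a target $W^+$ whose directions are annihilated by $\lambda^+$. Indeed, $\lambda^+=0$ if the orbit ends at $e$ or has infinitely many switches to the right, and (H) applies otherwise.

The first entries of (1) give
$$\lambda_s=\lambda^+B_{e-1}\cdots B_s+\sum_{\text{ties }(i,j)}\mu_{ij}\,Dg_j(x_i)B_{i-1}\cdots B_s .$$
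Restricted to the directions of $W^-$, this is a linear relation among the differentials in (T). Hence $\mu=0$ and $\lambda^+=0$, and therefore $\lambda=0$. ∎

***Proof of Theorem 2(a).*** Write $f_a(x)=M_ax+b_a$. Almost every affine plant has nonconstant guards and hyperbolic modes with simple eigenvalues. We verify (S) and (T). There are countably many mode words and possible sets of ties, so it suffices to treat each separately.

We use two classical facts. A nonzero real analytic function on a connected open set has a null zero set. A square matrix $(e^{\alpha_rt_s})$ is nonsingular if the $\alpha_r$ are distinct reals and the $t_s$ are distinct reals; we call it a Vandermonde matrix.

*Condition (S).* Take $m=|A|^2(n^2+1)$. A word with $m$ switches has $n^2+1$ switches from the same mode $a$ to the same mode $b\ne a$. For these indices $i$, put
$$\hat M_c=\begin{pmatrix}M_c&b_c\\0&0\end{pmatrix},\qquad \Pi_i=e^{\hat M_{a_{i-1}}}\cdots e^{\hat M_{a_0}},\qquad S_i=\Pi_i^{-1}(\hat M_a-\hat M_b)\Pi_i .$$
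A nonzero solution of (2) gives
$$(\lambda,0)\,S_i\,\hat x=0\quad\text{for all these } i,\tag{4}$$
with $\lambda=\lambda_0\ne0$ and $\hat x=(x_0,1)$.

Let $\Sigma$ be the set of matrix tuples $(S_i)$ for which (4) has a complex solution with $\lambda\neq0$ and $\hat x\ne0$. By projective elimination, $\Sigma$ is a closed algebraic set, and it is invariant under scaling. It suffices to find one real plant whose tuple is outside $\Sigma$. A polynomial that vanishes on $\Sigma$ but not at that tuple then gives a nonzero analytic function of the plant.

Let $D=\operatorname{diag}(\sigma_1,\dots,\sigma_{n+1})$, with $\sigma_r=3^r$ for $r\le n$ and $\sigma_{n+1}=0$. Let $E$ have ones in its first $n$ rows and zeros in its last row. Take $\hat M_a=D+\eta E$, and $\hat M_c=D$ for $c\ne a$. As $\eta\to0$, we have $S_i/\eta\to e^{-iD}Ee^{iD}$. For the limiting tuple, (4) reads
$$\sum_{r\le n}\ \sum_{s\le n+1}\lambda^{(r)}\hat x^{(s)}e^{(\sigma_s-\sigma_r)i}=0,$$
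where superscripts denote coordinates.

By uniqueness of balanced ternary expansions, the $n^2$ exponents with $r\ne s$ are distinct and nonzero. With the exponent $0$ they give a Vandermonde matrix of order $n^2+1$. Hence $\lambda^{(r)}\hat x^{(s)}=0$ for $r\ne s$, and $\sum_r\lambda^{(r)}\hat x^{(r)}=0$. If $\lambda^{(r)}\ne0$, the first equations show that $\hat x$ is supported on coordinate $r$, and the last then gives $\hat x=0$. So the limiting tuple is outside $\Sigma$, and so is the tuple for small $\eta\ne0$.

*Condition (T).* Each function in (T) is a nonconstant affine function of $x_0\in\mathbb R^n$. For almost every $x^0$, none of these countably many functions vanishes at $x^0$. This settles the source $\{x^0\}$.

For the other sources, write
$$f_c(x)=G_c\operatorname{diag}(\sigma_c)G_c^{-1}(x-\bar x_c),$$
listing the unstable eigenvalues first. Let the source have dimension $p$ and the target have codimension $u$. For suitable modes $a$ and $b$, the complexified source is parametrized by $\bar x_a+G_a(\zeta_1,\dots,\zeta_p,0,\dots,0)$, and the complexified target is the zero set of the first $u$ coordinates of $G_b^{-1}(x-\bar x_b)$.

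List the $u$ target functions first, followed by the tie functions. This gives $q$ affine functions of $\zeta$. We define a determinant $\Delta$ as follows.

- If $q\le p$, take the coefficients of $\zeta_1,\dots,\zeta_q$ in all $q$ functions. Then $\Delta\ne0$ gives independent differentials.
- If $q>p$, take all coefficients, including the constant term, of the first $p+1$ functions. Then $\Delta\ne0$ shows that there is no common zero.

For fixed $p$ and $u$, these formulas define $\Delta$ as a holomorphic function of $G_c\in GL_n(\mathbb C)$, $\sigma_c,\bar x_c\in\mathbb C^n$ and the guard coefficients. This parameter space is connected. We show that $\Delta$ is not identically zero on it.

Suppose $u\le p$. Take $G_c$ to be the identity, $\bar x_c=0$ and $\sigma_c=(1,\dots,n)$ for every $c$. Take $g_j(x)=1+\sum_re^{rs_j}x^{(r)}$, with distinct $s_j\in[0,1)$. The target functions are $e^{r\ell}\zeta_r$ for $r\le u$. The tie functions are
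$$1+\sum_{r\le p}e^{r(i+s_j)}\zeta_r ,$$
and the numbers $i+s_j$ are distinct. The matrix of $\Delta$ is block triangular, with an invertible diagonal block and a Vandermonde block. Thus $\Delta\ne0$.

Suppose $u>p$. Then the source is $W_a^u$, the target is $W^s_b$, and $a\ne b$, since $\dim W^u_a=\operatorname{codim}W^s_a$. Take every $G_c$ to be the identity and every $\sigma_c=0$, so that all flows are the identity. Let $\bar x_a=0$, and let $\bar x_b$ be the $(p+1)$st unit vector. The first $p+1$ functions are $\zeta_1,\dots,\zeta_p,-1$, so again $\Delta\ne0$.

Near a real plant with simple nonzero eigenvalues, the plant coefficients and the scalings of the columns of the $G_c$ are holomorphic coordinates on the parameter space. Rescaling columns multiplies $\Delta$ by a nonzero factor. Hence $\Delta$ is locally a nonzero holomorphic function of the plant coefficients, and its real zero set is null. Thus (T) holds almost everywhere, and Lemma 2 applies. ∎

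For part (b) we use a form of multijet transversality (cf. [10]). A property is *generic* if it holds on a countable intersection of open dense subsets of $C^\infty(\mathbb R^n,\mathbb R^p)$ with the Whitney topology. This is a Baire space, and for $p=n$ the diffeomorphisms form an open subset.

**Lemma 3.** *Let $Z$ be a second countable smooth manifold. Let $z_1,\dots,z_s:Z\to\mathbb R^n$ be smooth and pairwise distinct at every point. For $\chi\in C^\infty(\mathbb R^n,\mathbb R^p)$, let $j\chi(\zeta)\in\mathbb R^d$ be a fixed selection of $d$ distinct entries among the values and first partial derivatives of $\chi$ at $z_1(\zeta),\dots,z_s(\zeta)$. Let $\omega:Z\to\mathbb R^d$ be smooth.*

*For generic $\chi$, zero is a regular value of $j\chi-\omega$. In particular, this map has no zeros if $\dim Z<d$, and countably many if $\dim Z=d$. In the latter case, it generically has no zeros in any given closed null set $Z'\subseteq Z$.*

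*Proof.* On a compact set $Z_0\subseteq Z$, the regular-value condition and the avoidance of $Z'$ are open in $\chi$. Let $Z_1$ be a relatively compact open neighbourhood of $Z_0$. Let $\mathcal P$ be the space of polynomial maps of degree at most $2s-1$, multiplied by a fixed cutoff that equals 1 near the closures of all $z_l(Z_1)$.

By Hermite interpolation, $\pi\mapsto j\pi(\zeta)$ maps $\mathcal P$ onto $\mathbb R^d$ for each $\zeta\in Z_1$. Therefore
$$\{(\pi,\zeta)\in\mathcal P\times Z_1: j(\chi+\pi)(\zeta)=\omega(\zeta)\}$$
is an affine bundle over $Z_1$, of total dimension $\dim\mathcal P+\dim Z-d$. By Sard's theorem, almost every $\pi$ is a regular value of its projection to $\mathcal P$. For such $\pi$, zero is a regular value of $j(\chi+\pi)-\omega$ on $Z_1$. If $\dim Z=d$, the part of the bundle over $Z'$ is null, and so is its projection. Thus the conditions on $Z_0$ are dense. Exhaust $Z$ by countably many compact sets. ∎

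***Proof of Theorem 2(b).*** We change coordinates separately in each mode. For diffeomorphisms $\chi_a$ near the identity, put
$$\tilde f_a=(D\chi_a)^{-1}(f_a\circ\chi_a),\qquad \tilde\Phi_a=\chi_a^{-1}\circ\Phi_a\circ\chi_a .$$
The new modes are strongly GAS. We show that (S) holds for generic $\chi=(\chi_a)_{a\in A}$, and then that (T) holds for generic guards. All paths below are paths of the new modes. Lemma 3 is applied countably many times. In Steps 1–3, a point of $Z$ includes proposed values for the entries of $j\chi$, and $\omega$ returns those values.

*Step 1: self-intersections.* The *graph* of a path has its distinct points as vertices and its distinct triples $(x_i,a_i,x_{i+1})$ as edges. Each $\tilde\Phi_a$ is injective and has its equilibrium as its only periodic point. So the edges labelled $a$ form disjoint directed chains and at most one separate loop.

Fix an abstract graph of this kind, with $p$ vertices and $e$ edges. Let $Z$ consist of distinct points $z_v$, one for each vertex, and proposed values $u_{a,v}$ for $\chi_a(z_v)$. Require $u_{a,v'}=\Phi_a(u_{a,v})$ for every edge $(v,a,v')$.

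Each edge of a chain determines one value from the preceding one. A loop forces its value to be the equilibrium. Thus $Z$ is a manifold of dimension $d+n(p-e)$, where $d=n|A|p$. By Lemma 3, generically:

- the graph of every path has at most as many edges as vertices;
- only countably many points lie on simple cycles.

*Step 2: distinct switching points.* We show that, generically, (2) has no nonzero solution along $\nu=2n$ consecutive switches at distinct points $z_1,\dots,z_\nu$.

Fix the modes $c_0,\dots,c_\nu$, with $c_{l-1}\ne c_l$, and the integer times $t_l$ between successive switches. Let $u_l,U_l$ be the value and derivative of $\chi_{c_{l-1}}$ at $z_l$. Let $u'_l,U'_l$ be those of $\chi_{c_l}$. These are $d=2\nu(n+n^2)$ distinct entries.

If a nonzero solution has the covector $\lambda$ at $z_l$, put $\alpha_l=\lambda U_l^{-1}$ and $\alpha'_l=\lambda (U'_l)^{-1}$. Normalize so that $\|\alpha_1\|=1$. All these covectors are nonzero, and
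$$\alpha_lf_{c_{l-1}}(u_l)=\alpha'_lf_{c_l}(u'_l),\tag{5}$$
$$u_{l+1}=\Phi_{c_l}^{t_l}(u'_l),\qquad \alpha'_l=\alpha_{l+1}D\Phi^{t_l}_{c_l}(u'_l)\qquad(l<\nu),\tag{6}$$
$$\alpha_lU_l=\alpha'_lU'_l.\tag{7}$$
Let $Z$ be the set of all such data satisfying (5)–(7), including the points $z_l$.

The function $(u,\alpha)\mapsto\alpha f_c(u)$ is a submersion where $\alpha\ne0$. Indeed, its differential is $(\alpha Df_c(u),f_c(u))$, and $Df_c$ is invertible at the only zero of $f_c$. We can therefore build $Z$ as a manifold in stages.

- The pair $(u_1,\alpha_1)$ contributes $2n-1$ dimensions.
- Each pair $(u'_l,\alpha'_l)$ contributes $2n-1$ by (5), and determines $(u_{l+1},\alpha_{l+1})$ by (6).
- Each $z_l$ contributes $n$.
- Each pair $(U_l,U'_l)$ contributes $2n^2-n$ by (7).

Hence
$$\dim Z=(2n-1)(\nu+1)+2n^2\nu=d+2n-1-\nu=d-1,$$
and Lemma 3 gives the assertion.

*Step 3: cycles.* Consider a simple cycle that enters one of its points $z$ in mode $a$ and leaves it in mode $b\ne a$. Let $B$ be the derivative of the return map at $z$, and put $w=(\tilde f_a-\tilde f_b)(z)$. We show that, generically,
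$$w,Bw,\dots,B^{n-1}w\quad\text{span }\mathbb R^n.\tag{8}$$

Take the manifold of Step 1 for this cycle, and add proposed invertible derivatives of all $\chi_c$ at its points. Then $\dim Z=d$. Let $u,U$ be the value and derivative of $\chi_a$ at $z$, and let $u',U'$ be those of $\chi_b$. A common equilibrium of two modes would give a graph with one vertex and two edges. By Step 1, we may therefore restrict $Z$ to the open set where $f_a(u)$ and $f_b(u')$ are not both zero.

Since the cycle is simple, $B=U^{-1}GU'$, where $G$ is invertible and involves neither $U$ nor $U'$. Fix all coordinates except $U'$. As $U'$ varies, $B$ ranges over $GL_n(\mathbb R)$, and
$$Bw=Bw_1-w_2,\qquad w_1=U^{-1}f_a(u),\qquad w_2=U^{-1}Gf_b(u').$$
The vectors $w_1,w_2$ are fixed and not both zero. As $B$ is invertible, (8) holds exactly when $Bw_1-w_2$ is a cyclic vector for $B$. This is the nonvanishing of a polynomial in $B$.

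That polynomial is not identically zero. If $w_1=0$, choose an invertible $B$ for which $w_2$ is cyclic. Otherwise choose an invertible $S$ for which $w_1$ is cyclic, and take $B=tS$ with $t$ large. By Fubini's theorem, (8) fails only on a closed null subset of $Z$, and Lemma 3 applies.

*Step 4: condition (S).* Take a path with $m=2n^2+4n$ switches and a solution of (2). By Step 2, we may assume that no $2n$ consecutive switches occur at distinct points. In particular, some point repeats.

At the first repetition, the graph of the prefix has as many edges as vertices, and each vertex has one outgoing edge. By Step 1, every later new edge must end at a new vertex. While the path uses old edges, it follows the cycle just formed. Once it leaves that cycle, each subsequent edge starts at a new vertex, so it is new and ends at another new vertex.

Thus the path consists of an initial part with distinct points, a periodic part on an interval $[s,e]$, and a final part with distinct points. There are at most $2n-1$ switches before $s$ and at most $2n-1$ after $e$. Hence at least $2n^2$ switches lie strictly between $s$ and $e$.

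These switches visit the switching points of the cycle in cyclic order. By our assumption, the cycle has at most $2n-1$ switching points. So one of them is visited in $n$ successive rounds. If $\lambda$ is the covector at the last of these visits, (2) gives $\lambda B^lw=0$ for $0\le l<n$. By (8), $\lambda=0$, and so the whole solution vanishes.

*Step 5: condition (T).* Fix $\chi$ as above. Let $Y$ consist of the points on simple cycles and the points on paths from $x^0$ or from an equilibrium. This set is countable. By Lemma 3 with $Z$ a point, generic guards have no zeros on $Y$. The only target is $\mathbb R^n$, so (T) holds for all sources that are points.

For the source $\mathbb R^n$, fix a mode word and a finite set of pairs $(i,j)$. Let $Z\subseteq\mathbb R^n$ be the open set of initial points for which the $x_i$, for the different indices $i$ in this set, are distinct. By Lemma 3, for generic $g$, zero is a regular value of the map $x_0\mapsto(g_j(x_i))_{(i,j)}$ on $Z$.

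A point that occurs twice on a path lies on a simple cycle, so it belongs to $Y$ and carries no tie. Hence ties at different indices always occur at distinct points, and (T) follows. Lemma 2 completes the proof. ∎

***Proof of Theorem 3.*** All constants below depend only on $P$ and $K$. By the usual error estimate for Euler's method, there is $c_1$ such that, for large $k$, the rounded iterates from any point of $K$ stay within $c_1/k$ of the exact solution for one period. Enlarge $c_1$ to cover the initial rounding and the error in $\hat g$.

Let $y_i$ be the value of $y$ at the start of period $i$. We show by induction that $y_i\in K$, provided $c$ is large enough. This holds for $i=0$.

Suppose $y_0,\dots,y_i\in K$. They form a $(c_1/k)$-run with zero jitter. Theorem 1 gives a run with the same trace, which is therefore controlled by $\kappa$. Its jitter and its distance from the computed states are at most $Cc_1/k\le h/2$. Continue this run under $\kappa$, with zero clock offsets. The flows are Lipschitz on compact sets, so $\|x_{i+1}-y_{i+1}\|\le c_2/k\le\varepsilon$. The hypothesis on $\kappa$ gives $y_{i+1}\in K$.

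Now apply Theorem 1 to the infinite computed run. This gives the clock and statement 1.

Each $t\in[i,i+1]$ is within $Cc_1/k$ of the interval $[i+\theta_i,i+1+\theta_{i+1}]$, on which the exact run follows mode $a_i$ from $x_i$. Speeds are bounded, so $x(t)$ is within $c_3/k$ of $X_{a_i}(t-i,y_i)$. The same is true of $y(t)$. This gives statement 2 for large $c$.

Corresponding actions are equal, corresponding sampled states are within $\varepsilon$, and corresponding delays differ by $|\theta_{i+1}-\theta_i|\le h$. Pairing corresponding states gives statement 3. Finally, all values of $y$ lie in a bounded part of a lattice. ∎

***Proof of Theorem 4.*** For small rational $\eta>0$, choose an $\eta$-dense set of $O(\eta^{-n-1})$ rational points $(y,\theta)$ in $K\times[-h,h]$. Include a point $(y^0,0)$ with $\|y^0-x^0\|\le\eta$, which is the initial state. These points and one sink are the states of $\mathcal A$.

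Using Lipschitz bounds, compute $c\ge1$ such that rounding a run in $K$ with jitter at most $h$ to these points gives a $c\eta$-run. Consider the two quantities
$$\operatorname{dist}\big(g(y),\{r:\operatorname{sgn}r=o\}\big),\qquad \|y'-X_a(1+\theta'-\theta,y)\|.$$
Test each numerically, accepting whenever it is at most $c\eta$ and rejecting whenever it is at least $2c\eta$. The transitions are as follows.

- If $o$ is not an alarm and both tests accept, add a transition labelled $(o,a)$ from $(y,\theta)$ to $(y',\theta')$.
- If $o$ is an alarm and the first test accepts, add a transition labelled $(o,a)$ from $(y,\theta)$ to the sink.
- The sink has a loop labelled $(\bot,a)$ for each $a$.

Every infinite path from the initial state is accepting.

The sampled states of a run lie in $K$ up to and including its first alarm. Rounding them shows that $\mathcal L(h)\subseteq\mathcal L(\mathcal A)$.

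Conversely, the part of an accepting path before the sink gives a $2c\eta$-run in $K$ with jitter at most $h$. Choose
$$\eta=\frac{\min\{\delta_0,(h'-h)/C\}}{2c}.$$
Theorem 1 gives a run with the same trace and jitter at most $h'$. If it ends with an alarm, extend it with the remaining modes of the path and zero clock offsets. Its stopped trace is the label of the path. Hence $\mathcal L(\mathcal A)\subseteq\mathcal L(h')$. ∎

***Proof of Theorem 5.*** The language $\mathcal L(h)$ increases with $h$, so a positive answer at one bound implies a positive answer at all smaller bounds. Let $h^*$ be the supremum of the bounds in $[0,h_0]$ with a positive answer, or $0$ if there are none.

For rationals $0\le h<h'\le h_0$, construct $\mathcal A$ by Theorem 4 and solve the problem with $\mathcal L(\mathcal A)$ in place of $\mathcal L(h)$. Verification becomes an inclusion of ω-regular languages. Synthesis becomes a game in which the environment chooses $o_i$ and the controller answers with $a_i$. The controller wins if the resulting word is outside $\mathcal L(\mathcal A)$ or inside $\Psi$. By the theorem of Büchi and Landweber [5], the winner of a game with an ω-regular winning condition is computable, together with a finite-state winning strategy.

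A positive answer for $\mathcal A$ implies a positive answer at $h$, so $h^*\ge h$. A negative answer implies a negative answer at $h'$, so $h^*\le h'$. Applying this test to all adjacent points of a uniform grid in $[0,h_0]$ locates $h^*$ within two grid steps. Refining the grid eventually separates $h^*$ from any rational $h\ne h^*$, which decides the problem at $h$.

If $h<h^*$, find a rational $h'\in(h,h^*)$. For synthesis, the controller wins the game for the corresponding automaton. Its finite-state winning strategy solves the problem at $h$. ∎
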